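# Sharp Analytic Thresholds for Learning Recommendations from Gaussian-Perturbed Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2026) learn a recommendation from logged human actions that are resampled with replacement and perturbed with Gaussian noise. This paper determines how far that architecture can be improved for $K$ equally spaced actions in $[-1,1]$, with $K-1$ a power of two and a known continuous loss. The whole transcript must satisfy record-level $(\varepsilon,\delta)$-differential privacy.

Fix $\varepsilon>0$ and $\delta\in(0,1/2)$, and let the number $N$ of records per recommendation tend to infinity for each $K$. Regret $e^{o(K)}/N$ is attainable exactly when the loss extends holomorphically to an explicit region. The region is the whole plane for a single noise level, a stadium for queries scheduled in advance, and a union of two discs for adaptive queries. Without the extension, every protocol in the class has regret $e^{\Omega(K)}/N$ for infinitely many $K$.

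For the driving loss of Ma et al., the optimal regret is $\Theta(1/\log^2N)$ when $\log^4N\le K\le\sqrt N$ and $N^{-2}\le\delta\le1/(N\log N)$.

## 1 Introduction

The value of a recommendation depends on what people do after receiving it. In the framework of Ma et al. (2026), a cloud keeps one log of responses for each recommendation. It answers a query by drawing a record and adding Gaussian noise of variance $\sigma^2$. For fixed $\sigma$, their privacy bound allows $O(N)$ draws, so the certified regret is at best of order $N^{-1/2}$. The constant depends on the conditioning of the noise channel, and their simulations suggest that a well-chosen $\sigma$ balances privacy and learning.

A cloud that released the $K$ average losses with Laplace noise would achieve regret $O(\log K/(\varepsilon N))$ for every bounded loss. The gap might be due to the accounting, the learner, the choice of $\sigma$, or the architecture itself.

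At one Gaussian noise level, unbiased estimators are known for entire functions of controlled growth (Stefanski, 1989), and they have recently been applied to private data (Dufraiche et al., 2026; Du et al., 2026). Takagi and Liew (2026a,b) measure the privacy of shuffled randomisers by a $\chi^2$ index, and obtain asymptotically matching bounds for unbiased mean estimation. Ertan and van Dijk (2026) prove a noise floor for shuffled gradient descent. These works leave the following question unanswered: *which nonlinear losses can be learned efficiently when the noise levels and the number of queries are chosen freely and privacy is accounted for exactly?*

The contributions are as follows.

1. A sharp threshold is proved for three classes of protocols on dyadic grids in $[-1,1]$ (Theorem 8). For fixed $(\varepsilon,\delta)$, the coefficient of $1/N$ in the minimax regret is subexponential in $K$ if and only if the loss extends holomorphically to the region below.

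   | Protocols | Region |
   |---|---|
   | One noise level, otherwise adaptive | $\Omega_1=\mathbb C$ |
   | Any noise levels, scheduled in advance | $\Omega_F=\{z:\operatorname{dist}(z,[-1,1])<2\}$ |
   | Fully adaptive | $\Omega_A=\{z:\operatorname{dist}(z,\{-1,1\})<2\}$ |

2. A multi-level algorithm attains the last two thresholds, using only one round of adaptivity for $\Omega_A$. For explicit rational losses, mixing noise levels is exponentially better than every single $\sigma$, and adapting the mixture is exponentially better than every schedule.

3. For $K\le\sqrt N$ and $N^{-2}\le\delta\le1/(N\log N)$, the regret for a Lipschitz loss is bounded on both sides by polynomial approximation errors of degree $\Theta(\log N)$ (Theorem 9). This gives the rate $1/\log^2N$ for the driving loss on fine grids.

Several tools are borrowed. Duality between two-point bounds and linear estimators goes back to Donoho and Liu (1991), and Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) combine it with complex analysis. Lemma 6 uses the Hellinger process (Jacod and Shiryaev, 2003). Theorem 9 uses moment matching (Lepski et al., 1999). The new steps are the comparison of privacy loss with information at all noise levels simultaneously, and the contour estimator that matches it.

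## 2 Problem Setup and Preliminaries

### 2.1 System Setup and Assumptions

Let $d\ge8$ be a power of two, $K=d+1$, and $\mathcal R_d=\{-1+2j/d:0\le j\le d\}$. The fixed context is suppressed, and $x$ denotes an action. The loss $\ell:[-1,1]\to[-1,1]$ is known and continuous. For a vector $\nu$ indexed by actions, write $\nu(f)=\sum_x\nu_xf(x)$, and let $e_x$ be the unit vector at $x$.

Recommendation $i\in\{1,\dots,K\}$ has a log of $N$ actions with empirical distribution $p_i$, and its cost is $J(i)=p_i(\ell)$. As in the regret theorem of Ma et al., the compliance distributions are identified with the $p_i$.

**Assumption 1.** A query specifies a log and a precision $t=\sigma^{-2}>0$. The answer is $x+Z/\sqrt t$, where $x$ is a fresh uniform draw from the log and $Z$ is an independent standard normal variable.

A *protocol* chooses each query from the past transcript, possibly at random. It stops almost surely and outputs a recommendation $\hat\imath$. It is *scheduled* if its list of queries is chosen before any answer is seen. It is *single-level* if all queries use one prescribed precision. All design choices may depend on $d,N,\ell,\varepsilon,\delta$. The algorithm of Ma et al. is single-level.

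**Definition 1.** Let $\varepsilon>0$ and $0<\delta<1/2$. A protocol is *private* if $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for every event $E$, whenever $\mathbb P,\mathbb P'$ are the laws of its full transcript on datasets that differ in one record.

The guarantee concerns the protocol as a whole, so the cloud runs or checks the query rule. Let $S_A$, $S_F$ and $S_1$ be the infimum of
$$\sup_{\text{datasets}}\mathbb E\big[J(\hat\imath)-\min_iJ(i)\big]$$
over all private protocols, over scheduled ones, and over single-level ones, respectively. Set
$$\mu=\frac{\min\{\varepsilon,1\}}{8\sqrt{\log(2/\delta)}}.$$
Positive constants $c,C$ may change between lines and do not depend on $d$ or $N$.

### 2.2 Gaussian Mixtures

At precision $t$, let $\varphi_z(y)=\sqrt{t/2\pi}\,e^{-t(y-z)^2/2}$ for $z\in\mathbb C$. For a real vector $\nu$, let $\varphi_\nu=\sum_x\nu_x\varphi_x$. For real $x$, Gaussian integration gives
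$$\int\frac{\varphi_z\overline{\varphi_{z'}}}{\varphi_x}=e^{t(z-x)(\overline{z'}-x)},\qquad \int\frac{\varphi_\nu^2}{\varphi_x}=\sum_{j\ge0}\frac{t^j}{j!}\,\nu\big((\cdot-x)^j\big)^2.\tag{1}$$

For a probability vector $p$, define
$$I_t(p)=\max_{x\in\mathcal R_d}\int\varphi_x^2/\varphi_p.$$
Convexity gives $1/\varphi_p\le\sum_xp_x/\varphi_x$. Hence $1\le I_t(p)\le e^{4t}$, and $I_t$ is continuous on the simplex by dominated convergence.

Datasets have integer counts, so a rounding step is needed. Let $\nu$ be a zero-sum vector on consecutive grid points. Define $[\nu]$ by rounding the partial sums of $\nu$ to the nearest integers. Then $[\nu]$ is an integer zero-sum vector with $\|[\nu]\|_1\le\|\nu\|_1+K$.

Summation by parts bounds $|([\nu]-\nu)(f)|$ by half the variation of $f$ along these points. In particular, $[\nu](\ell)\ge\nu(\ell)-d$. For $x\in[-1,1]$, the variation of $(\cdot-x)^j$ is at most $2^j$. Thus (1) and convexity give $\int\varphi_{[\nu]-\nu}^2/\varphi_p\le(e^{4t}-1)/4$ for every $p$, and
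$$\int\frac{\varphi_\nu^2}{\varphi_p}\le e^{4t}-1\quad\Longrightarrow\quad\int\frac{\varphi_{[\nu]}^2}{\varphi_p}\le3(e^{4t}-1).\tag{2}$$

### 2.3 Holomorphic Interpolation

Let $\mathbb D(x,r)$ denote an open disc. For a finite set $X$ in a bounded open set $U\subset\mathbb C$, define
$$\|\ell\|_{U,X}=\inf\Big\{\sup_U|f|: f\text{ holomorphic on }U,\ f=\ell\text{ on }X\Big\}.$$

Suppose $U$ is a bounded simply connected domain containing a nondegenerate compact interval $I\subseteq[-1,1]$. If a holomorphic function $h$ vanishes on $\mathcal R_d\cap I$, then
$$|h|\le Ce^{-cd}\sup_U|h|\quad\text{on each fixed compact subset of }U.\tag{3}$$
To see this, map $U$ to the unit disc and divide by the Blaschke product of these zeros. On the compact set, each factor has modulus bounded away from one.

**Lemma 1.**

(a) For such $U$ and $I$, if $\|\ell\|_{U,\mathcal R_d\cap I}\le e^{o(d)}$, then $\ell|_I$ extends holomorphically to $U$.

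(b) For $\Omega\in\{\Omega_F,\Omega_A\}$ and $\eta>0$, there are $\lambda\in(1,2)$ and $C$ such that, for all $d$ and $\ell$,
$$\|\ell\|_{\lambda\Omega,\mathcal R_d}\le Ce^{\eta d}\|\ell\|_{\Omega/\lambda,\mathcal R_d}.$$

*Proof.* (a) Take interpolants $f_d$ bounded by $e^{o(d)}$. The grids are nested, so (3) applies to $f_{2d}-f_d$. Hence $f_d$ converges locally uniformly. The limit equals $\ell$ at the dyadic points of $I$, and therefore on $I$.

(b) Let $\psi$ map $\Omega$ conformally onto the unit disc, and let $r_0=\max_{[-1,1]}|\psi|$. Choose $r<1$ with $(r-r_0)/(1-rr_0)\ge e^{-\eta}$. Then choose $\lambda$ so that $\lambda^2\psi^{-1}(\{|w|\le r\})\subset\Omega$.

The Blaschke product $\beta$ with zeros $\psi(x/\lambda)$, $x\in\mathcal R_d$, satisfies $|\beta|\ge e^{-\eta K}$ on $|w|=r$. Given an interpolant $f$ on $\Omega/\lambda$, use the classical Hermite–Walsh formula
$$G(w)=\frac1{2\pi\mathrm i}\oint_{|\xi|=r}f\big(\lambda\psi^{-1}(\xi)\big)\frac{\beta(\xi)-\beta(w)}{\beta(\xi)(\xi-w)}\,d\xi.$$
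This function is holomorphic near the closed unit disc, and $G(\psi(x/\lambda))=\ell(x)$ on $\mathcal R_d$. On $|w|=1$, and hence inside, $|G|\le2e^{\eta K}\sup|f|/(1-r)$. The required interpolant is $G(\psi(z/\lambda))$. ∎

**Lemma 2.** Let $X\subset U$ consist of consecutive grid points, including $1$. There is a real zero-sum vector $\nu$ on $X$ such that
$$\nu(\ell)\ge\|\ell\|_{U,X}-1,\qquad\|\nu\|_1\le2Ke^{d\operatorname{diam}U},$$
and $|\nu(f)|\le\sup_U|f-f(1)|$ for every holomorphic $f$ that is real on $X$.

*Proof.* For a real function $v$ on $X$, take the infimum of $\sup_U|f-f(1)|$ over its holomorphic interpolants. This defines a seminorm that vanishes on constants and is at least $\|\ell\|_{U,X}-1$ at $v=\ell$. The Hahn–Banach theorem gives a functional $\nu$ dominated by the seminorm and equal to it at $\ell$.

If $|X|=k+1$, the Lagrange basis polynomials have denominators of modulus $(2/d)^kj!(k-j)!\ge k!/d^k$. They are therefore bounded on $U$ by $(d\operatorname{diam}U)^k/k!\le e^{d\operatorname{diam}U}$. Applying $\nu$ to them bounds its entries. ∎

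## 3 Multi-Level Recommendation Algorithm with Privacy Preservation

The algorithm writes the loss as a superposition of exponentials and estimates each exponential at a suitable noise level.

Fix $\rho\in(2,3]$. Let $\Gamma$ be the positively oriented boundary of the $\rho$-neighbourhood of $[-1,1]$ in the scheduled version, and of $\{-1,1\}$ in the adaptive version. The input is a function $f$, holomorphic on and inside $\Gamma$, with $|f|\le F$ there and $f=\ell$ on $\mathcal R_d$.

**Pilot Queries.** The densities $\varphi_x$ at precision $1$ are linearly independent. Inverting their Gram matrix gives bounded functions $u_x$ with $\int u_x\varphi_{x'}=\mathbf 1_{\{x=x'\}}$. Set $T=\lceil\log\sum_x\sup|u_x|\rceil$.

The adaptive version first makes $N$ queries at precision $1$. It averages the vector $(u_x)_x$ over the answers, projects the result onto the simplex to obtain $\hat p$, and sets $\hat I_t=I_t(\hat p)$. The scheduled version omits the pilot and sets $\hat I_t=e^{4t}$.

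**Loss Debiasing along a Contour.** For $\zeta\in\Gamma$ and $\tau\ge0$, define
$$w=\tau(\bar\zeta-m),\qquad m=m(\zeta,\tau)\in[-1,1].$$
In the scheduled version, $m$ is the point of $[-1,1]$ nearest to $\zeta$. In the adaptive version, $m$ solves
$$m=\Lambda'\big(2\tau(\operatorname{Re}\zeta-m)\big),\qquad\Lambda(s)=\log\sum_x\hat p_xe^{sx}.\tag{4}$$
The right-hand side lies in $[-1,1]$ and is nonincreasing in $m$, so the solution is unique and smooth. For $t=1,\dots,T$, put
$$g_t(y)=\operatorname{Re}\frac1{2\pi\mathrm i}\oint_\Gamma f(\zeta)\int_{t-1}^te^{w(y-\zeta)-w^2/(2t)}\,\partial_\tau w\,d\tau\,d\zeta.\tag{5}$$
Let $r(x)=\ell(x)-\sum_{t\le T}\mathbb E\,g_t(x+Z/\sqrt t)$, and add $\sum_xr(x)u_x$ to $g_1$. After this correction, the expectations of the $g_t$ sum exactly to $\ell(x)$ at every action.

**Algorithm 1: Multi-level debiased recommendation.**

1. For each log, run the pilot if required, and compute $\hat I_t$ and $g_t$.
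2. For $t=1,\dots,T$, query that log $M_t=\lfloor\mu^2N^2/(t^2\hat I_t)\rfloor$ times at precision $t$.
3. Let $\hat J(i)$ be the sum over $t$ of the batch averages of $g_t$.
4. Return a minimiser of $\hat J$.

## 4 Privacy and Regret Analysis

### 4.1 Privacy and Regret Guarantees of Algorithm 1

**Lemma 3.** Let $\delta\ge N^{-2}$ and $N\ge N_0(\varepsilon)$. Suppose a protocol makes at most $N^3$ queries per log, with precisions at most $(\log N)/400$. Suppose also that, for every dataset and every log $i$, the precisions $t_j$ used on that log satisfy
$$\sum_jI_{t_j}(p_i)\le4\mu^2N^2$$
with probability at least $1-N^{-3}$. Then the protocol is private.

*Proof.* It suffices to treat $\varepsilon\le1$. Replace a record $x$ by $x'$ in a log with distribution $p$. The likelihood ratio of one answer is $1+\xi$, where $\xi=(\varphi_{x'}-\varphi_x)/(N\varphi_p)$. Under the original dataset, conditionally on the past,
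$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le2I_t(p)/N^2,\qquad|\xi|\le e^{4t+2\sqrt t|Z|}/N.$$
Thus $|\xi|\le N^{-1/2}$ unless $|Z|>4\sqrt{\log N}$, which has probability at most $2N^{-8}$.

Let $\theta=\varepsilon/(32\mu^2)$. Then $1\le\theta\le\sqrt N/5$ for large $N$. Taylor's theorem gives
$$(1+\xi)^{-\theta}\mathbf 1_{\{|\xi|\le N^{-1/2}\}}\le1-\theta\xi+2\theta^2\xi^2,$$
where the right-hand side is positive for every $\xi$. Hence the running product of the factors
$$(1+\xi_j)^{-\theta}\,\mathbf 1_{\{|\xi_j|\le N^{-1/2}\}}\,e^{-4\theta^2I_{t_j}(p)/N^2}$$
is a nonnegative supermartingale.

Outside the exceptional events, a privacy loss $-\sum_j\log(1+\xi_j)$ above $\varepsilon$ makes this product at least $e^{\theta\varepsilon-16\theta^2\mu^2}=2/\delta$. The privacy loss therefore exceeds $\varepsilon$ with probability at most $\delta/2+N^{-3}+2N^{-5}\le\delta$. This implies Definition 1. ∎

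**Lemma 4.** For an absolute constant $C$,
$$\hat I_t\int g_t^2\varphi_p\le CF^2e^{-(\rho^2-4)t}.$$
Here $p=\hat p$ in the adaptive version, and $p$ is arbitrary in the scheduled version.

*Proof.* Write $a=\operatorname{Re}w$ and $k(y)=e^{w(y-\zeta)-w^2/(2t)}$. Then
$$\int k\varphi_x=e^{w(x-\zeta)},\qquad\int|k|^2\varphi_x=|e^{w(x-\zeta)}|^2e^{|w|^2/t}.$$
Since $w(\zeta-m)=\tau|\zeta-m|^2$ and $\tau\le t$, it follows that
$$\int|k|^2\varphi_p\le e^{-\tau|\zeta-m|^2}\sum_xp_xe^{2a(x-m)}.\tag{6}$$

In the scheduled version, $|\zeta-m|=\rho$ and $a(x-m)\le0$ for all $x\in[-1,1]$. Since $t\le\tau+1$,
$$\hat I_t\int|k|^2\varphi_p\le e^{4-(\rho^2-4)\tau}.\tag{7}$$

In the adaptive version, let $\tilde p_x=\hat p_xe^{2ax-\Lambda(2a)}$. By (4), this distribution has mean $m$, so its variance is at most $1-m^2$. Its relative entropy with respect to $\hat p$ is $H=2am-\Lambda(2a)$, and the sum in (6) equals $e^{-H}$. Jensen's inequality under $\tilde p$ gives
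$$\varphi_{\hat p}\ge\exp\Big(-H+\sum_x\tilde p_x\log\varphi_x\Big)\ge e^{-H-t(1-m^2)/2}\varphi_m.$$
By (1),
$$\log\hat I_t\le H+t\Big(\frac{1-m^2}2+(1+|m|)^2\Big)\le H+t(3+m^2).$$
Moreover, every $\zeta\in\Gamma$ and $x\in[-1,1]$ satisfy
$$|\zeta-x|^2=\tfrac{1+x}2|\zeta-1|^2+\tfrac{1-x}2|\zeta+1|^2-(1-x^2)\ge\rho^2-1+x^2.\tag{8}$$
Insert (8) with $x=m$ into (6) and multiply by the bound on $\hat I_t$. The entropy terms cancel, and (7) follows again.

In both versions $|\partial_\tau w|\le|\zeta-m|\le5$. In the adaptive version this follows from
$$\partial_\tau a=\frac{\operatorname{Re}\zeta-m}{1+2\tau\Lambda''(2a)}.$$
Minkowski's inequality now proves the claim for the functions in (5).

It remains to bound the correction. Integrating in $\tau$ and applying Cauchy's formula gives
$$r(x)=\operatorname{Re}\frac1{2\pi\mathrm i}\oint_\Gamma f(\zeta)\frac{e^{w(x-\zeta)}}{\zeta-x}\,d\zeta,\qquad\text{with }\tau=T.$$
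Inequality (8) holds in both versions, so
$$\operatorname{Re}\big(w(\zeta-x)\big)=\tfrac T2\big(|\zeta-m|^2+|\zeta-x|^2-(x-m)^2\big)\ge T.$$
Hence $|r(x)|\le CFe^{-T}$. By the choice of $T$, the correction to $g_1$ is bounded by $CF$. ∎

**Theorem 5.** Let $\delta\ge N^{-2}$ and $N\ge N_0(d,\rho,\varepsilon)$. Both versions of Algorithm 1 are private, and their expected regret is at most
$$\frac{C_\rho F\sqrt{\log K}}{\mu N}.$$

*Proof.* By Hoeffding's inequality, each pilot satisfies $\|\hat p-p_i\|_1\le N^{-1/4}$ with probability at least $1-N^{-3}$. On that event, uniform continuity gives $I_t(p_i)\le2\hat I_t$ for all $t\le T$. The sum in Lemma 3 is then at most
$$e^4N+2\mu^2N^2\sum_tt^{-2}\le4\mu^2N^2.$$
In the scheduled version this bound always holds. Both versions are therefore private.

Condition on accurate pilots. Uniformly in $\hat p$, one has $|g_t(y)|\le Fe^{C_d(1+|y|)}$. Replacing $\hat p$ by $p_i$ therefore changes the integral in Lemma 4 by $o(1)F^2$ as $N\to\infty$. So $\hat J(i)$ is unbiased, with variance at most $C_\rho F^2/(\mu N)^2$.

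For independent centred variables and $q\ge2$, the Rosenthal inequality of Pinelis (1994) states that
$$\Big\|\sum_jX_j\Big\|_q\le C\sqrt q\Big(\sum_j\mathbb EX_j^2\Big)^{1/2}+Cq\Big(\sum_j\mathbb E|X_j|^q\Big)^{1/q}.$$
Apply it to $\hat J(i)-J(i)$ with $q=2+\log K$. For fixed $d$, the last term is $O(F\max_tM_t^{-1+1/q})=o(F/N)$. Since $K^{1/q}\le e$,
$$\mathbb E\max_i|\hat J(i)-J(i)|\le C_\rho F\sqrt{\log K}/(\mu N).$$
The regret is at most twice this maximum. Inaccurate pilots contribute at most $2FKN^{-3}$. ∎

A single-level protocol is also needed. Let $P$ be a real polynomial of degree at most $k\le r^2t$, with $|P|\le F$ on $|z|\le1+r$. Use the classical estimator $g(y)=\mathbb E\,P(y+\mathrm iZ/\sqrt t)$. Hermite orthogonality and Cauchy's estimates give
$$\int g\varphi_x=P(x),\qquad\int g^2\varphi_x=\sum_{j\le k}\frac{P^{(j)}(x)^2}{j!\,t^j}\le(k+1)F^2.$$
Average $g$ over $\lfloor\mu^2N^2e^{-4t}\rfloor$ answers from each log and return the minimiser. For $t\le(\log N)/400$, $\delta\ge N^{-2}$ and large $N$, Lemma 3 shows that this protocol is private. Therefore
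$$S_1\le2\max_{\mathcal R_d}|P-\ell|+\frac{3F\sqrt{K(k+1)}\,e^{2t}}{\mu N}.\tag{9}$$

### 4.2 Lower Bounds for Private Protocols

Let $b$ be the count vector of a log, and let $b^+$ be obtained from it by replacing one record. Let $n$ be an integer zero-sum vector with $b+2n\ge0$. Define
$$h_t=\frac1{2N}\int\big(\sqrt{\varphi_b}-\sqrt{\varphi_{b^+}}\big)^2,\qquad\chi_t=\frac4N\int\frac{\varphi_n^2}{\varphi_{b+2n}}.$$
The first quantity measures what a query reveals about one record. The second measures what it reveals about the shift $2n$. Sums over $j$ below run over the queries to the first log.

**Lemma 6.** Consider any private protocol.

(a) On every dataset whose first log has counts $b$, the event $\sum_jh_{t_j}\le a_0:=4+\varepsilon/2$ has probability at least $1/4$.

(b) Suppose $\sum_j\chi_{t_j}\le B$ with probability at least $1/5$ on the dataset $(b,b+n,\dots,b+n)$. Then the worst-case regret is at least $e^{-B}n(\ell)/(100N)$.

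*Proof.* (a) Let $L$ be the likelihood ratio of the transcript under $b^+$ against $b$. The query rule cancels from this ratio, and each answer has Hellinger affinity $1-h_t\le e^{-h_t}$. Optional stopping for nonnegative supermartingales gives
$$\mathbb E\Big[\sqrt L\,\exp\sum_jh_{t_j}\Big]\le1.$$
With $\lambda=e^{-\varepsilon}/8$, privacy gives $\mathbb P(L\le\lambda)\le e^\varepsilon\lambda+\delta\le5/8$. Markov's inequality gives
$$\mathbb P\Big(L>\lambda,\ \sum_jh_{t_j}>a_0\Big)\le e^{-a_0}\lambda^{-1/2}\le1/8.$$

(b) Assume $n(\ell)>0$, since otherwise there is nothing to prove. Let $E$ be the event $\hat\imath=1$. The first recommendation is best by the margin $n(\ell)/N$, so the claim holds if $\mathbb P(E)\le9/10$.

Otherwise, change the first log to $b+2n$. Let $\mathbb P'$ be the resulting law and $L'=d\mathbb P'/d\mathbb P$. Under $\mathbb P$, each factor of $1/L'$ has conditional mean $1+\chi_t$. Hence $\mathbb E[\mathbf 1_G/L']\le e^B$, where $G=\{\sum_j\chi_{t_j}\le B\}$. By Cauchy–Schwarz,
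$$\tfrac1{100}\le\mathbb P(E\cap G)^2\le\mathbb P'(E)\,e^B.$$
Under $\mathbb P'$, the event $E$ incurs regret $n(\ell)/N$. ∎

In all applications, the replaced record is moved to $-1$. With $W=\varphi_{b^+}-\varphi_b$ and $\Phi=\varphi_b+\varphi_{-1}$, one then has
$$h_t\ge\frac1{8N}\int\frac{W^2}\Phi.\tag{10}$$

Suppose that all but $S$ records equal $1$, and that one record equal to $1$ is moved. Then
$$h_t\ge\frac{e^{4t}-1}{16N^2}\qquad\text{whenever }N\ge2(S+1)e^{8t}.\tag{11}$$
Indeed, for $x\in[-1,1]$,
$$\int(W/\varphi_1)^2\varphi_x=(e^{2t(1-x)}-1)^2+e^{4t(1-x)}(e^{4t}-1)\le2e^{8t}(e^{4t}-1),$$
and this integral equals $e^{4t}-1$ at $x=1$. Thus $\int(W/\varphi_1)^2\Phi\le2N(e^{4t}-1)$. Now (11) follows from (10) and the Cauchy–Schwarz inequality
$$\Big(\int W^2/\varphi_1\Big)^2\le\int W^2/\Phi\cdot\int(W/\varphi_1)^2\Phi.$$

Let $X_d=\mathcal R_d\cap[-1/4,1]$. The next lemma places no upper limit on the precisions, so it also covers nearly noiseless queries.

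**Lemma 7.** Let $n$ be an integer zero-sum vector on $X_d$, and let $N\ge\|n\|_1^{100}$. Suppose every precision that a private protocol can use satisfies
$$V_t:=\int\varphi_n^2/\varphi_1\le3(e^{4t}-1).$$
Then its worst-case regret is at least $c\,n(\ell)/N$, where $c>0$ depends only on $\varepsilon$.

*Proof.* Assume $n\ne0$, so that $s=\|n\|_1\ge2$. Put $b_x=(s+2)|n_x|$ for $x\ne1$, and place the remaining records at $1$. At most $s^3$ records differ from $1$. Also $b+2n\ge s|n|$ entrywise, and $(b+2n)_1\ge N/2$. These two facts, the first combined with Cauchy–Schwarz, give
$$\chi_t\le\frac4N\min\Big\{1,\frac{2V_t}N\Big\}.$$

Move one record from $1$ to $-1$. If $t\le11\log s$, then (11) applies and gives $\chi_t\le384h_t$.

Now let $t>11\log s$. On $y\le-1$ one has $\varphi_x\le e^{-t(x+1)^2/2}\varphi_{-1}$. On this half-line, therefore,
$$W\ge\tfrac12\varphi_{-1},\qquad\Phi\le(Ne^{-2t}+s^3e^{-9t/32}+1)\varphi_{-1}\le(Ne^{-2t}+2)\varphi_{-1}.$$
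By (10), $h_t\ge\min\{1,e^{2t}/N\}/(192N)$. By (1), $V_t\le s^2e^{25t/16}\le e^{2t}$. Hence $\chi_t\le1536h_t$.

This last inequality holds in both ranges of $t$, so Lemma 6 applies with $B=1536a_0$. ∎

### 4.3 Sharp Thresholds and Design Insights

**Theorem 8.** Fix $\ell$, $\varepsilon$, $\delta$ and a class $\bullet\in\{1,F,A\}$. Let $d$ range over powers of two.

1. If $\ell$ extends holomorphically to $\Omega_\bullet$, then
$$\limsup_{N\to\infty}NS_\bullet\le e^{o(d)}.$$
If $\bullet\in\{F,A\}$ and $\ell$ extends to a neighbourhood of $\overline{\Omega_\bullet}$, the bound improves to $O(\sqrt{\log d})$.

2. If $\ell$ does not extend holomorphically to $\Omega_\bullet$, there are $c,C>0$ and infinitely many $d$ such that
$$S_\bullet\ge e^{cd}/N\qquad\text{for every }N\ge e^{Cd}.$$

*Proof.* **Upper bounds.** Let $\bullet\in\{F,A\}$. If $\ell$ extends beyond the closure, apply Theorem 5 with $f=\ell$ and $\rho$ close to $2$.

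If $\ell$ extends only to $\Omega_\bullet$, fix $\eta>0$ and take $\lambda$ from Lemma 1(b). The extension is bounded on $\Omega_\bullet/\lambda$, so there is an interpolant bounded by $Ce^{\eta d}$ on $\lambda\Omega_\bullet$. This domain contains $\Gamma$ and its interior for $\rho=2+(\lambda-1)/2$. Apply Theorem 5 and note that $\eta$ is arbitrary.

If $\ell$ is entire, Hermite's remainder formula shows that its interpolating polynomials on $\mathcal R_d$ converge to $\ell$ locally uniformly on $\mathbb C$. Apply (9) with $k=d$, $t=\eta d$ and $r=\eta^{-1/2}$. The coefficient of $1/N$ is at most $C_\eta Ke^{2\eta d}$, and $\eta$ is again arbitrary.

**Adaptive lower bound.** Suppose that $\ell|_{[-1/4,1]}$ extends to $\mathbb D(1,2)$ and that $\ell|_{[-1,1/4]}$ extends to $\mathbb D(-1,2)$. By the identity theorem, the extensions agree on the intersection of the discs, so $\ell$ extends to $\Omega_A$. By symmetry, one may therefore assume that the first extension does not exist.

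Take $\nu$ from Lemma 2 with $U=\mathbb D(1,2)$ and $X=X_d$. Then $|\nu((\cdot-1)^j)|\le2^j$, so (1) gives $\int\varphi_\nu^2/\varphi_1\le e^{4t}-1$ for every $t>0$. By (2), Lemma 7 applies to $[\nu]$ and yields
$$S_A\ge\frac cN\big(\|\ell\|_{\mathbb D(1,2),X_d}-K\big),\qquad N\ge e^{Cd}.\tag{12}$$
By Lemma 1(a), this norm is exponentially large for infinitely many $d$.

**Single-level lower bound.** Since $S_1\ge S_A$, one may assume that $\ell$ extends to $\Omega_A$ but is not entire. By the identity theorem, $\ell|_{[-1/4,1]}$ is nonconstant and fails to extend to some disc $\mathbb D(1,R)$ with $R\ge2$. Lemma 1(a) gives $\theta>0$ such that $\|\ell\|_{\mathbb D(1,R),X_d}\ge e^{2\theta d}$ for infinitely many $d$.

Let $t$ be the precision of the protocol, and put $\eta=2\theta/R^2$. If $t\le\eta d$, take $\nu$ from Lemma 2 for $\mathbb D(1,R)$, and let $\gamma=(2/R)e^{-R^2t/2}$. Then
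$$\int\varphi_{\gamma\nu}^2/\varphi_1\le\gamma^2(e^{R^2t}-1)\le4t\le e^{4t}-1.$$
Lemma 7 applies to $n=[\gamma\nu]$, and $n(\ell)\ge(2/R)e^{-\theta d}(e^{2\theta d}-1)-d$.

If $t>\eta d$, fix a dyadic point $x\in[-1/4,1]$ with $\ell(x)\ne\ell(1)$. Take $n=\pm\lfloor e^{\eta d}\rfloor(e_x-e_1)$, with the sign that makes $n(\ell)$ positive. Then $V_t\le e^{2t}(e^{2t}-1)\le e^{4t}-1$, so Lemma 7 applies again.

In both cases $\|n\|_1\le e^{Cd}$ and $n(\ell)\ge e^{cd}$ for large $d$, uniformly in $t$.

**Scheduled lower bound.** Take $\nu$ from Lemma 2 with $X=\mathcal R_d$ and $U_d=\bigcup_{x\in\mathcal R_d}\mathbb D(x,2)$. At precision $t$, put
$$\bar\varphi=\frac1K\sum_x\varphi_x,\qquad g=\frac{\varphi_\nu}{\bar\varphi},\qquad f(z)=\int g\varphi_z,\qquad Q=\int g^2\bar\varphi=\nu(f).$$
The function $g$ is bounded, so $f$ is entire. For $x\in\mathcal R_d$ and $|z-x|\le2$, Cauchy–Schwarz and (1) give
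$$|f(z)-f(x)|^2\le KQ(e^{4t}-1).$$
Hence $Q\le\sup_{U_d}|f-f(1)|\le2\sqrt{KQ(e^{4t}-1)}$, which means $Q\le4K(e^{4t}-1)$.

Let $n=[\nu/(2\sqrt K)]$ and $s=\|n\|_1$, and let $b$ be as uniform as possible. For $N\ge e^{Cd}$, every entry of $b+2n$ is at least $N/(2K)$. Using (2) and the bound $\int\varphi_n^2/\bar\varphi\le Ks^2$,
$$\chi_t\le\frac{24}{N^2}\min\{e^{4t}-1,Ks^2\}.$$

Now compute $h_t$ for a different log, in which every record equals $1$. This quantity is nondecreasing in $t$, because lowering the precision amounts to adding independent noise. Apply (11) at the smaller of $t$ and $\frac14\log(1+Ks^2)$. This gives $\chi_t\le384h_t$ for all $t$, provided $N\ge e^{Cd}$.

The schedule has the same law on all datasets. Lemma 6(a) for the concentrated log therefore supplies the hypothesis of Lemma 6(b) for the nearly uniform log. Consequently,
$$S_F\ge\frac cN\Big(\frac{\|\ell\|_{U_d,\mathcal R_d}-1}{2\sqrt K}-d\Big),\qquad N\ge e^{Cd}.\tag{13}$$

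If $\ell$ does not extend to $\Omega_F$, it fails to extend to $\Omega_F/\lambda$ for some $\lambda\in(1,2)$. This domain lies in $U_d$ for large $d$, so Lemma 1(a) completes the proof. ∎

Theorem 8 concerns logs that are large relative to the action set. The next result also covers action sets with $K\gg\log N$. Let $E_k(\ell;Y)$ be the least uniform error on $Y$ in approximating $\ell$ by a polynomial of degree at most $k$. Put $Y_d=\mathcal R_d\cap[-1/4,1/4]$.

**Theorem 9.** Let $\ell$ be $L$-Lipschitz, $K\le\sqrt N$, $N^{-2}\le\delta\le1/(N\log N)$ and $N\ge N_0(\varepsilon)$. Then, with $c=c(\varepsilon)>0$,
$$c\Big(E_{\lceil4\log N\rceil}(\ell;Y_d)-\frac{4L}N\Big)\le S_A\le S_1\le2E_{\lfloor(\log N)/400\rfloor}(\ell;[-1,1])+N^{-1/2}.$$

*Proof.* For the upper bound, take $t=(\log N)/400$ and $k=\lfloor t\rfloor$. A best approximant is bounded by $2$ on $[-1,1]$. By Bernstein's growth inequality, it is bounded by $2\cdot5^k$ on $|z|\le2$. Apply (9) with $r=1$.

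For the lower bound, let $k=\lceil4\log N\rceil$. Duality gives a vector $\nu$ on $Y_d$ with $\|\nu\|_1\le1$ that annihilates polynomials of degree at most $k$ and has $\nu(\ell)=E_k(\ell;Y_d)$. Put $n=[N\nu/16]$. Then
$$\|n\|_1\le N/8,\qquad n(\ell)\ge NE_k(\ell;Y_d)/16-L/4.$$
Let $b=2|n|+(N-2\|n\|_1)e_0$, and obtain $b^+$ by moving a record from $0$ to $-1$.

First consider $t\le8\log N$. By (1),
$$\int\frac{\varphi_{N\nu/16}^2}{\varphi_0}\le N^2\sum_{j>k}\frac{(t/16)^j}{j!}\le\frac{N^2t}{16}\,e^{-k+et/16}\le\frac t{16}.$$
The rounding error has $j$th moment at most $4^{-j}$ in modulus. Since $(b+2n)_0\ge N/2$, it follows that $\chi_t\le32(e^{t/16}-1)/N^2$.

For $1\le t\le8\log N$, restricting (10) to $y\le-1$ gives
$$h_t\ge\frac cN\min\Big\{1,\frac{e^{9t/32}}N\Big\}\ge\frac{c\,e^{t/16}}{N^2}.$$
For $t\le1$, use $1=(\int yW)^2\le\int W^2/\Phi\cdot\int y^2\Phi$ and $\int y^2\Phi\le4N/t$ to obtain $h_t\ge t/(32N^2)$. Thus $\chi_t\le Ch_t$ for all $t\le8\log N$.

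It remains to exclude larger precisions. Let $G_1$ be the event that some query to the first log has $t>8\log N$. Let $G_2\subseteq G_1$ be the event that the first such answer is at most $-1$. Write $\mathbb P$ and $\mathbb P^+$ for the laws under $b$ and $b^+$. Then
$$\mathbb P(G_2)\le N^{-9/4},\qquad\mathbb P^+(G_2)\ge\mathbb P^+(G_1)/(2N).$$
Applying privacy twice gives
$$\mathbb P(G_1)\le2Ne^\varepsilon\big(e^\varepsilon N^{-9/4}+\delta\big)+\delta=o(1).$$
By Lemma 6(a), $\sum_j\chi_{t_j}\le Ca_0$ with probability at least $1/5$. Lemma 6(b) completes the proof. ∎

Three consequences for design follow, for fixed $(\varepsilon,\delta)$.

1. **Tuning one noise level can be exponentially suboptimal.** The poles of $\ell(x)=1/(x^2+5)$ lie outside $\overline{\Omega_F}$. A schedule therefore achieves regret $O(\sqrt{\log K}/N)$ for large $N$. For infinitely many $K$, every single-level protocol incurs $e^{cK}/N$, even with optimal $\sigma$ and exact accounting.

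2. **Learning the compliance distribution first can give an exponential gain.** The poles of $1/(x^2+7/2)$ lie in $\Omega_F$ but outside $\overline{\Omega_A}$. This loss separates adaptive protocols from all schedules in the same sense. A schedule must protect the most exposed dataset while remaining accurate on the hardest one, and these datasets can differ. For $1/(x^2+2)$ the poles lie in $\Omega_A$, and no amount of adaptivity removes the exponential factor.

3. **The cost of scheduling is an interpolation norm.** Theorem 5, inequality (13) and Lemma 1(b) give, uniformly over $|\ell|\le1$,
$$\log\Big(1+\limsup_{N\to\infty}NS_F\Big)=\log\big(1+\|\ell\|_{\Omega_F,\mathcal R_d}\big)+o(d).$$
The same holds with $\liminf$. This identifies the exponential growth rate for every loss.

## 5 A Case Study in Advanced Driver Assistance Systems

### 5.1 Mathematical Modelling

Ma et al. (2026, Eq. (15)) consider accelerations in $[-1,1]\ \mathrm{m/s^2}$ and penalise acceleration and braking differently. With their parameter values, the loss is
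$$\ell(x)=A(x)+\tfrac5{36}\max\{x,0\}^2.$$
Here $A$ is rational, and its poles are the zeros of $(35-x/2)^2+(31.9+1.3x)^2$, which have modulus greater than $30$. Rescaling to $|\ell|\le1$ affects only constants. Their simulations use five equally spaced actions. The results below describe what happens when that grid is refined.

### 5.2 Results

Let $f$ be a holomorphic function on $\mathbb D(1,2)$ that interpolates $\ell$ on $X_d$. Then $f-A$ vanishes on $\mathcal R_d\cap[-1/4,0]$ and equals $5/36$ at $1$. By (3), $\sup|f|\ge e^{cd}$ for large $d$. Hence (12) gives
$$S_A\ge e^{cK}/N\qquad\text{for every large dyadic }d\text{ and every }N\ge e^{CK}.$$

Now suppose $\log^4N\le K\le\sqrt N$ and $N^{-2}\le\delta\le1/(N\log N)$. On a fixed interval centred at zero, the best degree-$k$ approximation error of $x|x|$ is $\Theta(k^{-2})$ (Timan, 1963). The error for $A$ is exponentially small. Thus $E_k(\ell;\cdot)=\Theta(k^{-2})$ on both $[-1,1]$ and $[-1/4,1/4]$.

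To pass to the grid, let $k=\lceil4\log N\rceil$ and let $P$ be a best approximant on $Y_d$. Since $d\gg k^2$, Markov's polynomial inequality gives $|P|\le C$, and then $|P''|\le Ck^4$, on $[-1/4,1/4]$. The derivative of $\ell$ is Lipschitz, so linear interpolation between grid points gives
$$E_k(\ell;[-1/4,1/4])\le E_k(\ell;Y_d)+Ck^4/d^2.$$
The last term is $o(k^{-2})$. For fixed $\varepsilon$, Theorem 9 therefore yields
$$S_A=\Theta(1/\log^2N),\qquad S_1=\Theta(1/\log^2N).$$

On these grids, no choice of noise levels, batch sizes, stopping rule or learner gives a polynomial rate for the driving loss. The obstruction is the asymmetry between acceleration and braking.

## 6 Conclusion

For equally spaced scalar actions, the losses that resampled Gaussian queries can learn with regret $e^{o(K)}/N$ are characterised by holomorphic continuation. The region is the plane, a stadium or two discs, according to the freedom allowed in choosing the noise. The upper bounds in this characterisation take $N$ large for each $K$. The constants are not optimised, so the results make no numerical prediction for five actions. The threshold regions for vector-valued actions remain open.
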